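# TIGHT RANK BOUNDS FOR OPERATORS USING MANY INEQUALITIES ON EXPANDING PARITY SYSTEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Cutting planes are usually derived from a limited number of valid inequalities at a time. Among all operators on polytopes in the 0/1 cube that use $k$ inequalities per cut there is a strongest one. It may choose any $k$ valid inequalities and add every inequality satisfied by their common 0/1 solutions, regardless of computational cost. We determine its rank, up to a constant factor, on standard hard instances with $O(n)$ inequalities. These are the Tseitin polytopes of bounded-degree graphs with edge expansion at least a constant $\beta>2$ and, with high probability, the polytopes of random $d$-CNF formulas of sufficiently large constant density, for fixed $d\ge5$. The rank is $\Theta(n/\log k)$, simultaneously for all $2\le k\le\gamma n/\log n$, where $\gamma>0$ is a constant. Thus no such operator beats branching on $\log k$ variables by more than a constant factor, although the rank drops to one for some $k=O(n)$. Optimal integrality gaps for Max-$d$-SAT and Max-$d$-XOR, $d\geq 5$, persist for $\Omega(n/\log k)$ rounds in the same range. We also find the leading constant for a second class of polytopes. If every variable of an unsatisfiable formula of resolution depth $D$ is replaced by a parity of $b$ new variables, then the rank is $(1+o(1))Db/\log_2k$ as $k$ and $b/\log k$ tend to infinity.

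*Key words and phrases.* Cutting planes, knapsack closure, aggregation closure, semantic cutting planes, rank lower bounds, integrality gaps.

## 1. Introduction

A cutting-plane operator tightens a relaxation of an integer program, and its *rank* on a polytope is the number of rounds it needs to reach the integral hull. For the Chvátal-Gomory operator the largest rank in $[0,1]^n$ is now known to be quadratic. Rothvoß and Sanità [2013] proved the lower bound, and Del Pia [2026] removed the logarithmic factor from the upper bound of Eisenbrand and Schulz [2003].

Pokutta [2011] proposed to explain such behavior by the information an operator uses. He showed that Chvátal-Gomory cuts can need more than $n$ rounds even when their right-hand sides are optimized over the 0/1 points, which is a hard problem. An operator that looks at two inequalities at a time, on the other hand, can always finish within $n$ rounds. This suggests a quantitative question: *what are $k$ inequalities worth to an operator with unlimited computational power?*

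The strongest operator using $k$ inequalities, denoted here by $K_k$, has several names. For $k=1$ it is the knapsack closure of Fischetti and Lodi [2010]. In general it is the $k$-dimensional knapsack closure of Dash and Dubey [2021], and the 0/1 version of the $k$-aggregation closure of Bodur et al. [2018]. Its rank is a lower bound on the depth of semantic cutting-plane refutations with $k$ premises per inference (see Filmus et al. [2016]).

Little is known about its rank when $k$ grows. The counting argument of Chvátal et al. [1989] gives $\Omega(n/\log(nk))$ for the cropped cube (see Pokutta and Schulz [2010], Dash and Dubey [2021]). That argument depends on the polytope having exponentially many inequalities. For packing problems Bodur et al. [2018] give a bound that is logarithmic in the integrality gap.

For Tseitin and random formulas, which have only $O(n)$ inequalities, Buresh-Oppenheim et al. [2003] proved linear bounds on the Chvátal-Gomory and Lovász-Schrijver ranks. Fleming et al. [2021] obtained linear depth bounds and integrality gaps for semantic cutting planes with two premises. Dash and Dubey [2021] treated $t$-branch split cuts and $t$-dimensional lattice cuts on Tseitin polytopes of graphs with edge expansion above $t+1$. They note that the rounding property behind their proof is not known for $K_k$ when $k>1$. To our knowledge, no tight bound for these instances was available for growing $k$.

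**Contribution.** Our main result (Theorem 5.2) concerns systems of parity equations in which every set $J$ of at most $r$ equations has at least $\beta|J|$ variables occurring exactly once, where $r\geq 2$ and $\beta>2$. If such a system is unsatisfiable, then for every $k\ge2$ the $K_k$-rank of its polytope is at least
$$\frac{(\beta-2)\,r}{2C\log k}-k,$$
where $C$ is an absolute constant.

It follows that the rank is $\Theta(n/\log k)$, for all $2\le k\le\gamma n/\log n$, on Tseitin polytopes of bounded-degree graphs with edge expansion at least $\beta$. With high probability the same holds for random $d$-CNF formulas of large constant density, $d\ge5$, and these also retain optimal integrality gaps (Corollaries 5.3 and 5.4). The instances do not depend on $k$. The $k$ inequalities may be dense, may have arbitrary real coefficients, and may be chosen anew for every cut. The range of $k$ is optimal up to a factor $O(\log n)$, since an operator that reads the whole description finishes in one round.

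Our second result (Theorem 6.3) applies to every unsatisfiable CNF formula. If its resolution depth is $D$ and each variable is replaced by a parity of $b$ variables, then the rank is $(1+o(1))Db/\log_2k$ as $k\to\infty$ and $b/\log k\to\infty$. Fleming et al. [2021] lifted resolution depth through parities for two premises and up to a constant factor. The new formula shows that in this regime $k$ inequalities are worth asymptotically exactly $\log_2k$ queries to variables.

We follow the method of protecting fractional points, which goes back to Chvátal et al. [1989]. The usual protection lemmas for half-integral points cannot give a logarithmic dependence on $k$ (Example 4.1). We therefore protect points that carry a small bias on many coordinates, and we charge for the squared Euclidean norm of this bias.

**Outline.** Section 2 defines the operator and proves the upper bounds. Section 3 contains a rounding lemma, from which Section 4 derives a general lower bound. Section 5 applies it to expanding systems. Section 6, which is independent of Sections 3 to 5, proves the asymptotic formula. Section 7 lists the remaining questions.

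## 2. Operators deducing from $k$ inequalities

We write $[n]=\{1,\dots,n\}$, $e$ for the all-one vector, $cx$ for the inner product, $\|\cdot\|$ for the Euclidean norm, and $x_S$ for the restriction of $x$ to $S$. The logarithm $\log$ is binary and $\ln$ is natural. For a compact convex set $P\subseteq[0,1]^n$ let $P_I=\operatorname{conv}(P\cap\{0,1\}^n)$.

**Definition 2.1.** For a compact convex set $P\subseteq[0,1]^n$ let
$$K_k(P):=\bigcap\operatorname{conv}\{x\in\{0,1\}^n\mid c^jx\le\delta_j\text{ for all }j\in[k]\},$$
where the intersection is over all $k$-tuples of inequalities $c^jx\le\delta_j$ valid for $P$. The *rank* $\operatorname{rk}_k(P)$ is the least $p\ge0$ for which the iterate $K_k^p(P)$ equals $P_I$.

**Remark 2.2.** The following facts come directly from the definition and the separation theorem.

1. $K_k(P)$ is a polytope with $P_I\subseteq K_k(P)\subseteq P$, and it is monotone in $P$.
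2. We have $y\in K_k(P)$ if and only if, for any $k$ inequalities valid for $P$ and any $w\in\mathbb R^n$, some vertex $x$ of the cube satisfies all $k$ inequalities and $wx\ge wy$.
3. $K_k(P)\times\{a\}\subseteq K_k(P\times\{a\})$ for every 0/1 vector $a$.

Extending the terminology of Pokutta [2011], we say that an operator $M$ with $M(P)\supseteq P_I$ *deduces from $k$ inequalities* if $M(P)$ is defined by cuts of the following kind. Each cut is valid for $M(Q)$, where $Q\supseteq P$ is some intersection of the cube with $k$ half-spaces. Since $M(Q)\supseteq Q_I$, we have $K_k(P)\subseteq M(P)$, and hence $K_k^p(P)\subseteq M^p(P)$. All our lower bounds therefore hold for every such operator. They also hold for disjunctive cuts with $k$ terms.

**Lemma 2.3.** *If closed convex sets $G_1,\dots,G_k$ cover $\{0,1\}^n$, then $K_k(P)\subseteq\operatorname{conv}\bigcup_j(P\cap G_j)$.*

*Proof.* Let $wx\le\delta$ be valid for every $P\cap G_j$. The convex hull of the 0/1 points of $G_j$ that violate it is disjoint from $P$. So a single inequality valid for $P$ cuts off all these points. Every 0/1 solution of the resulting $k$ inequalities satisfies $wx\le\delta$. □

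In particular, $K_{2^t}$ refines the $t$-branch split closure. Also, $K_2$ refines the generalized split closure of Pokutta [2011] and, by definition, his transient closure.

Let $\Phi$ be a system of Boolean constraints, such as clauses or parity equations. Its polytope $P(\Phi)\subseteq[0,1]^n$ has one inequality
$$\|x_S-a\|_1\ge1 \tag{2.1}$$
for every constraint, with variable set $S$, and every assignment $a\in\{0,1\}^S$ violating it. These inequalities are linear on the cube.

If $\Phi$ is unsatisfiable, its *depth* $D(\Phi)$ is the least depth of a decision tree in which every branch assigns all variables of some constraint and violates that constraint. For a CNF formula this is the resolution depth. Finally, $\Phi^{\oplus b}$ is obtained by replacing each variable with the parity of its own block of $b$ new variables.

**Proposition 2.4.** *Let $k\ge2$ and $t=\lfloor\log k\rfloor$. Every polytope $P\subseteq[0,1]^n$ has $\operatorname{rk}_k(P)\le\lceil n/t\rceil$. Every unsatisfiable $\Phi$ has $\operatorname{rk}_k(P(\Phi))\le\lceil D(\Phi)/t\rceil$.*

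*Proof.* Let $P^S=\operatorname{conv}\{x\in P\mid x_S\text{ integral}\}$. Lemma 2.3 gives $K_k(P)\subseteq P^S$ for $|S|\le t$. Sequential convexification (Balas et al. [1993]) gives $(P^S)^{S'}=P^{S\cup S'}$. This proves the first bound.

For the second, suppose that a decision tree of depth $D$ has the property that the face of the cube at each leaf misses $P$. Truncate it at depth $\max\{D-t,0\}$. At most $k$ old leaves lie below a new leaf, and each of their faces is cut off by one inequality valid for $P$. These inequalities exclude all 0/1 points of the face at the new leaf, so that face misses $K_k(P)$. Now iterate. □

## 3. Rounding under parity conditions

In this section and the next we use the cube $[-1,1]^n$, through the substitution $x\mapsto e-2x$. Parities then become products.

**Definition 3.1.** A *scheme* on a finite set $F$ is an ordered partition of $F$ into blocks $B_1,\dots,B_N$ of size one or three, together with a prescribed product for every block of size three. The prescribed product may depend arbitrarily on the values in earlier blocks. A vector $x\in\{\pm1\}^F$ *obeys* the scheme if it has all the prescribed products.

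Once the earlier blocks are assigned, the set $\Omega$ of permitted values of a block is $\{\pm1\}$ or a parity class of $\{\pm1\}^3$. Under the uniform distribution on $\Omega$ the coordinates are orthonormal and have mean zero. Hence, for $\|\mu\|_\infty\le1/3$,
$$\Pr[x]=\frac{1+\mu x}{|\Omega|}\qquad(x\in\Omega) \tag{3.1}$$
is a probability distribution with mean $\mu$. Sampling block by block gives the following.

**Observation 3.2.** *For every scheme on $F$, every $y\in[-\frac13,\frac13]^F$ is a convex combination of vectors obeying the scheme.*

The error of this rounding in the direction $y$ is typically of order $\|y\|$, and we need it to be bounded. We achieve this by adjusting the means as the process runs, in the manner of a Brownian bridge. Related forms of feedback appear in the walks of Bansal et al. [2018] and Alweiss et al. [2021].

**Lemma 3.3.** *Fix a scheme on $F$, a point $y\in[-\frac19,\frac19]^F$, and vectors $u^1,\dots,u^k\in\mathbb R^F$. Put $s=160+8\ln k$. Then some $x$ obeying the scheme satisfies*
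$$0\le y(x-y)\le80\qquad\text{and}\qquad u^j(x-y)\le\sqrt s\,\|u^j\|\quad\text{for all }j\in[k].$$

*Proof.* In this proof a subscript $i$ on a vector denotes its restriction to $B_i$. Put $V_i=80+\sum_{l>i}\|y_l\|^2$. For $\eta\in\mathbb R^F$ define linear forms $\theta_i$ and a linear map $\Lambda$ by
$$\theta_i=\sum_{l\le i}\frac{y_l\eta_l}{V_l},\qquad(\Lambda\eta)_i=\eta_i-\theta_{i-1}y_i .$$
Using $V_{i-1}=V_i+\|y_i\|^2$ and expanding, we get
$$y_i(\Lambda\eta)_i=V_i\theta_i-V_{i-1}\theta_{i-1},$$
$$\|(\Lambda\eta)_i\|^2+V_i\theta_i^2-V_{i-1}\theta_{i-1}^2=\|\eta_i\|^2+\frac{(y_i\eta_i)^2}{V_i}\le2\|\eta_i\|^2 .$$
Summation over $i$ yields
$$y\Lambda\eta=80\,\theta_N,\qquad\|\Lambda\eta\|^2\le2\|\eta\|^2. \tag{3.2}$$

Now draw $X$ block by block from (3.1), with conditional mean
$$\mu_i=\begin{cases}(1-\theta_{i-1})y_i&\text{if }|\theta_{i-1}|\le1,\\0&\text{otherwise,}\end{cases}$$
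and put $\eta_i=X_i-\mu_i$. This is well defined because $\theta_{i-1}$ depends only on earlier blocks. The vector $X$ obeys the scheme, and the $\eta_i$ are martingale differences. If $|\theta_i|\le1$ for all $i$, then $X-y=\Lambda\eta$.

Fix $a\in\mathbb R^F\setminus\{0\}$. Every set $\Omega$ has diameter at most $\sqrt8$, so Hoeffding's lemma bounds the conditional expectation of $\exp(a_i\eta_i)$ by $\exp(\|a_i\|^2)$. The maximal form of the Azuma-Hoeffding inequality gives
$$\Pr\Big[\max_i\sum_{l\le i}a_l\eta_l\ge t\Big]\le\exp\Big(-\frac{t^2}{4\|a\|^2}\Big)\qquad(t>0). \tag{3.3}$$
Integrating the two tails shows that $Z=a\eta$ has $\mathbb EZ^4\le64\|a\|^4$.

Since $\|\mu_i\|_\infty\le2/9$, all probabilities in (3.1) are at least $1/(3|\Omega|)$. The conditional variance of $a_i\eta_i$ is therefore at least $\|a_i\|^2/3$, and so $\mathbb EZ^2\ge\|a\|^2/3$. As $\mathbb EZ=0$, the inequalities of Hölder and Cauchy-Schwarz give
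$$\frac{(\mathbb EZ^2)^3}{\mathbb EZ^4}\le(\mathbb E|Z|)^2=4(\mathbb E\max\{Z,0\})^2\le4\,\mathbb EZ^2\,\Pr[Z\ge0].$$
Hence $\Pr[a\eta\ge0]\ge1/2304$.

We have $\theta_N=a\eta$ for $a_i=y_i/V_i$, and
$$\|a\|^2\le2\sum_i\Big(\frac1{V_i}-\frac1{V_{i-1}}\Big)\le\frac1{40}.$$
So $\Pr[\theta_N\ge0]\ge1/2304$ and $\Pr[\max_i|\theta_i|>1]\le2\exp(-10)$. Both bounds are trivial if $y=0$. By (3.2) we also have $\|\Lambda^{\mathsf T}u^j\|^2\le2\|u^j\|^2$, so (3.3) gives
$$\Pr\big[u^j\Lambda\eta>\sqrt s\,\|u^j\|\big]\le\exp(-s/8)=\exp(-20)/k.$$
Since $2\exp(-10)+\exp(-20)<1/2304$, some outcome has $\theta_N\ge0$, all $|\theta_i|\le1$, and all $u^j\Lambda\eta\le\sqrt s\,\|u^j\|$. By (3.2) this outcome has the required properties. □

## 4. A protection lemma for $k$ inequalities

Classical protection lemmas say that a half-integral point survives a round if the points obtained by rounding a few of its coordinates are present. For $K_k$, "a few" would have to be of order at least $\sqrt k$.

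**Example 4.1.** Let $n$ be a power of two, $k=2n$ and $t<\sqrt n$. Let $P$ be the convex hull of the points of $\{0,\pm1\}^n$ with at most $t$ nonzero entries. The $k$ inequalities $\pm cx\le t$, where $c$ runs through the rows of a Hadamard matrix, are valid for $P$. They have no solution in $\{\pm1\}^n$, because such points satisfy $\sum_c(cx)^2=n^2$. Thus $K_k(P)=\emptyset$.

We will protect a larger family of points, built from the following structure.

**Definition 4.2.** Let $P\subseteq[-1,1]^n$ be a polytope. An *extension system of order $R$* for $P$ assigns to each $T\subseteq[n]$ with $|T|\le R$ a set $\operatorname{cl}(T)\supseteq T$ and a nonempty set of *admissible* assignments in $\{\pm1\}^{\operatorname{cl}(T)}$. We write $F(T)=[n]\setminus\operatorname{cl}(T)$, and we call $z\in\mathbb R^n$ *$T$-admissible* if $z_{\operatorname{cl}(T)}$ is admissible for $T$. For all $T\subseteq T'$ with $|T'|\le R$ we require:

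- **(E1)** $\operatorname{cl}(T)\subseteq\operatorname{cl}(T')$, and every $T'$-admissible point is $T$-admissible.
- **(E2)** For every assignment $\rho$ admissible for $T$ there is a scheme on $F(T)$ such that $(\rho,x)$ is $T'$-admissible whenever $x$ obeys the scheme.
- **(E3)** Every $T$-admissible $z$ with $\|z_{F(T)}\|_\infty\le1/3$ lies in $P$.

Fix such a system. A pair $(T,z)$ as in (E3) is a *state*, and its *cost* is
$$|T|+81\,\|z_{F(T)}\|^2 .$$
For $0\le h\le R$ let $Q_h$ be the convex hull of the points $z$ of all states of cost at most $h$. It is a nonempty compact subset of $P$. Our aim is to show that one round lowers the available cost by only $O(\log k)$. We first describe the states that are extreme in a given direction.

**Lemma 4.3.** *Let $0\le h\le R$ and $w\in\mathbb R^n$. There is a state $(T,y)$ of cost at most $h+1$ such that $wy\ge\max_{z\in Q_h}wz$, $\|y_{F(T)}\|_\infty\le1/9$, and $y_{F(T)}=\lambda w_{F(T)}$ for some $\lambda>0$.*

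*Proof.* Among the states of cost at most $h$ that maximize $wy$, choose one with $|T|$ largest. Put $F=F(T)$.

Suppose $|y_i|\ge1/9$ for some $i\in F$, and let $T'=T\cup\{i\}$. Then $|T'|\le h$. By (E2) and Observation 3.2, $y$ is a convex combination of $T'$-admissible points. This remains true after we reset their coordinates in $F(T')$ to those of $y$. The resulting states have cost at most $h$, since the first term of the cost grows by one and the second falls by at least $81y_i^2\ge1$. One of them has objective value at least $wy$, contrary to the choice of $T$. Hence $\|y_F\|_\infty<1/9$.

If $w_F=0$, replace $y_F$ by $0$. Otherwise $y_F$ is a local, and therefore global, maximizer of $w_F$ on the ball $81\|y_F\|^2\le h-|T|$. So $y_F=\lambda w_F$ with $\lambda\ge0$. If $\lambda=0$, increase it slightly. □

The next lemma is the central step. It shows that an arbitrary inequality can be secured by admissibility for $O(s)$ further indices, together with two linear conditions of the kind that Lemma 3.3 provides.

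Separating the large coefficients of a linear form from the rest is familiar from the tail estimates of Montgomery-Smith [1990]. Here we cannot choose the values at the large coefficients freely, since they must remain admissible. We therefore average over a whole chain of such separations.

**Lemma 4.4.** *Let $s\ge160$ and $h+324s\le R$. Let $(T,y)$ be a state of cost at most $h$ with $\|y_F\|_\infty\le1/9$, where $F=F(T)$. For every $c\in\mathbb R^n$ there are a set $T_c\supseteq T$ with $|T_c|\le|T|+81s$ and a vector $u\in\mathbb R^F$ with the following property. If $x\in\{\pm1\}^n$ is $T_c$-admissible and*
$$y_F(x_F-y_F)\le80,\qquad u(x_F-y_F)\le\sqrt s\,\|u\|,$$
*then $cx\le\max\{cz\mid z\in Q_{h+324s}\}$.*

*Proof.* We move a vector $b\in\mathbb R^F$ continuously, starting from $b=0$ and $T_0=T$. In phase $l$ the velocity of $b$ is the vector $c^l\in\mathbb R^F$ that agrees with $c$ on $F(T_l)$ and is zero elsewhere. The phase ends as soon as $|b_i|=2/9$ for some $i\in F(T_l)$, and we then put $T_{l+1}=T_l\cup\{i\}$. Phases may have length zero. Throughout, $\|b\|_\infty\le2/9$.

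Along with $b$ we keep track of
$$\nu=\frac{\max\{y_Fb-s,\,0\}}{\|y_F\|^2},\qquad u=b-\nu y_F,$$
where $\nu=0$ if $y_F=0$. Both are continuous and start at zero. We stop the process as soon as $\nu=1$ or $\|u\|^2=s$. Up to that moment,
$$0\le\nu\le1,\qquad\|u\|^2\le s,\qquad y_Fu\le s,\qquad\nu\,(y_Fu-s)=0. \tag{4.1}$$

An index $i$ that ends a phase has $|b_i|=2/9$ from then on, and hence $|u_i|\ge1/9$. By (4.1) there are at most $81s$ such indices. In particular $|T_l|\le R$, so the process is well defined. Let $T_c$ be the last set $T_l$.

A phase with $c^l\ne0$ has finite length. So if the process never stops, then $c$ vanishes on $F(T_c)$. In that case take $u=0$, and let $z$ agree with $x$ on $\operatorname{cl}(T_c)$ and be zero elsewhere. Then $(T_c,z)$ is a state of cost at most $h+81s$ with $cz=cx$, as required.

Otherwise let $b,\nu,u$ take their final values, and put
$$v=y_F+u=b+(1-\nu)y_F .$$
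Then $\|v\|_\infty\le1/3$, and $\|v\|^2\le\|y_F\|^2+3s$ by (4.1). Let $z^l$ agree with $x$ on $\operatorname{cl}(T_l)$ and with $v$ on $F(T_l)$. By (E1), $(T_l,z^l)$ is a state. Its cost is at most
$$|T|+81s+81\big(\|y_F\|^2+3s\big)\le h+324s .$$

It remains to find $l$ with $cx\le cz^l$. Let $t_l\ge0$ be the length of phase $l$. These lengths are not all zero, and $b=\sum_lt_lc^l$. Using $b=u+\nu y_F$ and (4.1), we obtain
$$\begin{aligned}\sum_lt_l\,c(x-z^l)&=b(x_F-v)\\&=u(x_F-y_F)-\|u\|^2+\nu\big(y_F(x_F-y_F)-s\big)\\&\le\sqrt s\,\|u\|-\|u\|^2-\nu s/2 .\end{aligned}$$
If $\|u\|^2=s$, the last expression is at most zero. If $\nu=1$, it is at most $s/4-s/2<0$. In both cases $c(x-z^l)\le0$ for some $l$. □

**Proposition 4.5.** *Let $s=160+8\ln k$ and $\Delta=324s+1$. If $h\ge0$ and $h+k\Delta\le R$, then*
$$Q_h\subseteq K_k(Q_{h+\Delta}).$$

*Proof.* Let $c^jx\le\delta_j$, $j\in[k]$, be valid for $Q_{h+\Delta}$, and let $w\in\mathbb R^n$. Take $(T,y)$ and $\lambda$ from Lemma 4.3, and put $F=F(T)$. Apply Lemma 4.4, with $h+1$ in place of $h$, to each $c^j$. This gives sets $T_{c^j}$ and vectors $u^j$. The union $T'$ of these sets has size at most $h+1+81ks\le R$.

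Apply Lemma 3.3 to $y_F$, the vectors $u^j$, and the scheme that (E2) provides for $T\subseteq T'$ and $\rho=y_{\operatorname{cl}(T)}$. Extend the resulting vector by $\rho$ to a point $x\in\{\pm1\}^n$. It is $T'$-admissible, and hence $T_{c^j}$-admissible for every $j$. Lemma 4.4 gives $c^jx\le\delta_j$ for all $j$. Moreover,
$$w(x-y)=\lambda^{-1}y_F(x_F-y_F)\ge0,$$
so $wx\ge wz$ for all $z\in Q_h$. Remark 2.2(2) completes the proof. □

Observe that the large set $T'$ is used only to construct $x$. Each inequality is then checked against states involving its own set $T_{c^j}$. This is why the loss in each round is logarithmic in $k$.

For $k\ge2$ we have $\Delta\le C\log k$ with $C:=54000$. We have not tried to optimize this constant.

**Theorem 4.6.** *Let $P$ have an extension system of order $R$, and let $k\ge2$. Then $Q_0\subseteq K_k^p(P)$ for every integer $p\ge0$ with $p+k\le R/(C\log k)$. In particular, if $P_I=\emptyset$, then*
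$$\operatorname{rk}_k(P)\ge\frac{R}{C\log k}-k .$$

*Proof.* We have $Q_{p\Delta}\subseteq P$ by (E3). Proposition 4.5 and monotonicity give $Q_{(p-i)\Delta}\subseteq K_k^i(P)$ for $i=1,\dots,p$. Finally, $Q_0\ne\emptyset$. □

## 5. The rank of expanding systems

A variable is *private* in a set $J$ of equations if it occurs in exactly one of them. A system of parity equations is an *$(r,\beta)$-boundary expander* if every set $J$ of at most $r$ equations has at least $\beta|J|$ private variables. To obtain an extension system we use a variant of the closure construction of Alekhnovich et al. [2004].

**Lemma 5.1.** *Let $\Phi$ be an $(r,\beta)$-boundary expander with $r\ge2$ and $\beta>2$. Then $P(\Phi)$, written in $\pm1$ coordinates, has an extension system of order $R=(\beta-2)r/2$ with $\operatorname{cl}(\emptyset)=\emptyset$.*

*Proof.* Let $|T|\le R$. Call a set $J$ of at most $r$ equations *stuck* for $T$ if each of its equations has at most two variables that are private in $J$ and lie outside $T$. A stuck set satisfies $\beta|J|\le2|J|+|T|$, so
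$$|J|\le|T|/(\beta-2)\le r/2 .$$
The union of two stuck sets thus has at most $r$ equations. It is again stuck, since enlarging a set creates no new private variables in its old equations. Hence there is a stuck set $J(T)$ containing all others.

Let $\operatorname{cl}(T)$ consist of $T$ and the variables of $J(T)$. Call an assignment admissible if it satisfies $J(T)$. We have $J(\emptyset)=\emptyset$, and $J(T)\subseteq J(T')$ for $T\subseteq T'$. This gives (E1).

We claim the following.

$(*)$ *If $J(T)\subsetneq J$ and $|J|\le r$, then some equation of $J\setminus J(T)$ has three variables in $F(T)$ that are private in $J$.*

Indeed, $J$ is not stuck, so one of its equations has three private variables outside $T$. That equation is not in $J(T)$, because $J(T)$ is stuck. Being private, the three variables do not occur in $J(T)$.

For (E2), start with $J=J(T')$ and remove equations by $(*)$ until $J(T)$ remains, recording a triple of variables each time. A recorded triple does not meet any equation removed later. Form a scheme by listing first the unrecorded variables of $F(T)$ as single blocks, and then the triples in reverse order of removal. When a triple is reached, all other variables of its equation have been assigned. Prescribe the product that satisfies this equation. This proves (E2). The case $T=\emptyset$ also shows that admissible assignments exist for every $T'$.

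For (E3), note that (2.1) reads $\|z_S-a\|_1\ge2$ in $\pm1$ coordinates. For an equation in $J(T)$ it holds by admissibility. For any other equation $E$, apply $(*)$ to $J(T)\cup\{E\}$. Then $E$ has three variables in $F(T)$, and each contributes at least $2/3$. □

For this system $Q_0$ is the center of the cube. We return to 0/1 coordinates, and Theorem 4.6 yields the main result.

**Theorem 5.2.** *Let $\Phi$ be a system of parity equations that is an $(r,\beta)$-boundary expander with $r\ge2$ and $\beta>2$. Let $k\ge2$. Then $\frac12e\in K_k^p(P(\Phi))$ for every integer $p$ with*
$$0\le p\le\frac{(\beta-2)\,r}{2C\log k}-k .$$
*If $\Phi$ is unsatisfiable, the right-hand side is a lower bound on $\operatorname{rk}_k(P(\Phi))$.*

The *Tseitin system* of a graph $(V,E)$ with $|V|$ odd has one variable for each edge, and requires an odd sum at every vertex. It is unsatisfiable. The private variables of a set of vertices are the edges leaving it, so edge expansion $\beta$ makes the system a $(|V|/2,\beta)$-boundary expander. Theorem 5.2 and Proposition 2.4 give the following.

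**Corollary 5.3.** *Fix $d$ and $\beta>2$. There is $\gamma>0$ such that the following holds for every graph with an odd number of vertices, $n$ edges, maximum degree at most $d$ and edge expansion at least $\beta$. Its Tseitin polytope $P$ satisfies*
$$\gamma\,\frac n{\log k}\le\operatorname{rk}_k(P)\le\Big\lceil\frac n{\lfloor\log k\rfloor}\Big\rceil\qquad\text{for all }2\le k\le\frac{\gamma n}{\log n}.$$

This polytope is defined by at most $2^{d-1}|V|=O(n)$ inequalities besides those of the cube. Its rank is one as soon as $k$ reaches that number.

We turn to optimization. The standard relaxation $P^{\max}(\Phi)$ for maximizing the number of satisfied constraints has an additional variable $z_E\in[0,1]$ for each constraint $E$. It replaces (2.1) by $\|x_S-a\|_1\ge z_E$, and its objective is $\sum_Ez_E$.

**Corollary 5.4.** *Fix integers $d\ge5$ and $q\ge1$. Let $\Phi$ consist of $qn$ independent uniformly random clauses, or of $qn$ independent uniformly random parity equations, each on $d$ of the $n$ variables. There is $\gamma=\gamma(d,q)>0$ such that, with probability $1-o(1)$, the following hold simultaneously for all $2\le k\le\gamma n/\log n$ and $0\le p\le\gamma n/\log k$.*

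1. *We have $\frac12e\in K_k^p(P(\Phi))$. If $\Phi$ is unsatisfiable, then $\operatorname{rk}_k(P(\Phi))=\Theta(n/\log k)$.*
2. *The optimum over $K_k^p(P^{\max}(\Phi))$ is $qn$. However, no assignment satisfies more than a fraction $1-2^{-d}+q^{-1/2}$ of the clauses, or $\frac12+q^{-1/2}$ of the equations.*

*Proof.* Every clause is implied by a parity equation on the same variables, and replacing it by that equation only shrinks $P(\Phi)$. For part 1 it thus suffices to show that the variable sets form a $(\delta n,5/2)$-boundary expander for some $\delta=\delta(d,q)>0$.

This is the usual union bound (cf. Chvátal and Szemerédi [1988]). If $j$ constraints have fewer than $5j/2$ private variables, then they involve at most $(d/2+5/4)j\le(d-5/4)j$ variables. So at least $5j/4$ of their $dj$ draws repeat an earlier variable. The probability that this occurs for some $j\le\delta n$ is at most
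$$\sum_{1\le j\le\delta n}\binom{qn}j2^{dj}\Big(\frac{2dj}n\Big)^{5j/4}\le\sum_{1\le j\le\delta n}\Big(O_{d,q}(1)\,(j/n)^{1/4}\Big)^j .$$
This is $o(1)$ for small $\delta$. Part 1 follows from Theorem 5.2 and Proposition 2.4.

Since $P(\Phi)\times\{e\}\subseteq P^{\max}(\Phi)$, Remark 2.2(3) shows that $(\frac12e,e)$ survives $p$ rounds. By Hoeffding's inequality, a fixed assignment exceeds its expected fraction of satisfied constraints by $q^{-1/2}$ with probability at most $\exp(-2n)$. A union bound over the $2^n$ assignments proves part 2. □

For large $q$, these relaxations therefore give essentially no better guarantee than a random assignment. Theorem 4.6 also applies to formulas without any expansion.

**Corollary 5.5.** *Let $\Phi$ be an unsatisfiable CNF formula whose clauses have at most $W$ literals and which has no resolution refutation of width $W$. Then for $k\ge2$,*
$$\operatorname{rk}_k\big(P(\Phi^{\oplus3})\big)\ge\frac W{C\log k}-k .$$

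*Proof.* By Atserias and Dalmau [2008] there is a nonempty family $\mathcal H$ of partial assignments with three properties. No member falsifies a clause, the family is closed under restriction, and every member on at most $W$ variables extends within $\mathcal H$ to any further variable.

For $|T|\le W$ let $\operatorname{cl}(T)$ be the union of the blocks meeting $T$. Call an assignment admissible if its block parities form a member of $\mathcal H$. Closure under restriction gives (E1). For (E2), extend the member of $\mathcal H$ to the blocks meeting $T'$ and prescribe those parities. For (E3), a constraint either has all its blocks assigned and is satisfied, or has a block of three variables in $F(T)$. Now apply Theorem 4.6. □

## 6. The asymptotic rank of parity substitutions

For longer parities we can find the leading constant. To do so we replace the Euclidean norm by a smoothed entropy. We work in $[0,1]^n$, fix an integer $m\ge3$, and put $\alpha=1-2/m$.

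The first lemma is a deterministic relative of the sub-isotropic rounding of Bansal [2019].

**Lemma 6.1.** *Let $f_j(z)=\prod_{i\in[n]}\ell_{ji}(z_i)$ for $j\in[k]$, where each $\ell_{ji}$ is affine and positive on $[0,1]$. Let $A$ be an affine subspace of codimension at most two that meets the cube. Then $\sum_jf_j^\alpha$ attains its minimum over $A\cap[0,1]^n$ at a point with at most $m$ fractional coordinates.*

*Proof.* The points with at most $m$ fractional coordinates form a closed set. By perturbation and compactness we may therefore assume that no $\ell_{ji}$ is constant.

Let $z$ be a minimizer and $I$ its set of fractional coordinates. The Hessian at $z$ in these coordinates is $\alpha^2G-\alpha\operatorname{diag}(G)$, where
$$G=\sum_jf_j(z)^\alpha\,a^j(a^j)^{\mathsf T},\qquad a^j_i=\ell_{ji}'/\ell_{ji}(z_i)\quad(i\in I).$$
The matrix $G$ is positive semidefinite and has a positive diagonal. By minimality, the Hessian is positive semidefinite on a subspace of dimension at least $|I|-2$. Consequently $\operatorname{diag}(G)^{-1/2}G\operatorname{diag}(G)^{-1/2}$ has at least $|I|-2$ eigenvalues that are at least $1/\alpha$. Its trace is $|I|$, so $|I|-2\le\alpha|I|$, that is, $|I|\le m$. □

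Fix $0<\varepsilon\le1/4$. Let $H(u)=-u\ln u-(1-u)\ln(1-u)$ and $\varphi(u)=\varepsilon+(1-2\varepsilon)u$. For a vector $x$ in a cube of any dimension put
$$\Psi(x)=\sum_i\big(H(\varphi(x_i))-H(\varepsilon)\big).$$
The function $\Psi$ is concave and vanishes at the vertices. It is Lipschitz in the $\ell_1$-norm with constant $L=\ln(1/\varepsilon)>1$. Each summand has maximum $\kappa=\ln2-H(\varepsilon)>0$, attained at $1/2$. Finally, let
$$t=\frac{\ln k}\alpha,\qquad\tau=t+mL .$$

**Proposition 6.2.** *Every $y\in[0,1]^n$ lies in $K_k(N(y))$, where*
$$N(y)=\{x\in[0,1]^n\mid\Psi(x)\ge\Psi(y)-\tau,\ \|x-y\|^2\le3\tau\}.$$

*Proof.* Let $g=\nabla\Psi(y)$ and $\mathcal D(z)=\Psi(y)+g(z-y)-\Psi(z)$. This is the relative entropy of the product distribution with means $\varphi(z_i)$ with respect to the one with means $p_i=\varphi(y_i)$. Pinsker's inequality in each coordinate gives $\mathcal D(z)\ge\|z-y\|^2/2$.

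Take $w\in\mathbb R^n$ and $k$ inequalities valid for $N(y)$. Let $U_j$ be the convex hull of the 0/1 points violating the $j$-th inequality. It is disjoint from $N(y)$. Consider the compact convex set
$$Z_j=\{z\in[0,1]^n\mid gz=gy,\ \|z-x\|_1\le m\text{ for some }x\in U_j\}.$$
We have $\mathcal D>t$ on $Z_j$. Otherwise the corresponding $x\in U_j$ would satisfy $\Psi(x)\ge\Psi(y)-t-mL$ and $\|x-y\|^2\le(\sqrt{2t}+\sqrt m)^2\le3\tau$, and so would lie in $N(y)$.

If $Z_j=\emptyset$, put $f_j=1$. Otherwise we use the information projection (cf. Csiszár [1984]). Let $z^j$ minimize $\mathcal D$ on $Z_j$, write $q_i=\varphi(z^j_i)$, and put
$$f_j(z)=\prod_i\Big(\varphi(z_i)\frac{q_i}{p_i}+(1-\varphi(z_i))\frac{1-q_i}{1-p_i}\Big).$$
Then $f_j(y)=1$. For $z\in Z_j$, concavity of the logarithm and optimality of $z^j$ give
$$\begin{aligned}\ln f_j(z)&\ge\sum_i\Big(\varphi(z_i)\ln\frac{q_i}{p_i}+(1-\varphi(z_i))\ln\frac{1-q_i}{1-p_i}\Big)\\&=\mathcal D(z^j)+\nabla\mathcal D(z^j)(z-z^j)>t .\end{aligned}$$

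By Lemma 6.1 there is a point $z$ in the cube with at most $m$ fractional coordinates such that $gz=gy$, $wz=wy$ and $\sum_jf_j(z)^\alpha\le k$. Then $\ln f_j(z)\le t$, so $z\notin Z_j$, for every $j$. Round $z$ to a 0/1 point $x$ with $wx\ge wz$, changing only fractional coordinates. As $\|x-z\|_1\le m$, the point $x$ lies in no $U_j$. Remark 2.2(2) completes the proof. □

**Theorem 6.3.** *For every $\eta>0$ there is $C_\eta$ with the following property. Let $k\ge C_\eta$ and $b\ge C_\eta\log k$, and let $\Phi$ be an unsatisfiable CNF formula without an empty clause. Then*
$$(1-\eta)\frac{D(\Phi)\,b}{\log k}\le\operatorname{rk}_k\big(P(\Phi^{\oplus b})\big)\le(1+\eta)\frac{D(\Phi)\,b}{\log k}.$$

*Proof.* The upper bound follows from Proposition 2.4, since $D(\Phi^{\oplus b})\le bD(\Phi)$ and $D(\Phi)\ge1$. For the lower bound put
$$\mu=L+L\sqrt{3\tau b},\qquad\Gamma=\kappa b-\mu .$$
We will show that, whenever $\Gamma>0$,
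$$\operatorname{rk}_k\big(P(\Phi^{\oplus b})\big)\ge\Gamma D(\Phi)/\tau. \tag{6.1}$$
This suffices. As $k$ and $b/\log k$ tend to infinity, $(\Gamma/\tau)/(b/\log k)$ tends to $\alpha\kappa/\ln2$. This limit exceeds $1-\eta$ if $\varepsilon$ is small and $m$ is large.

For a partial assignment $\rho$ to the variables of $\Phi$, let $D(\rho)$ be the least depth of a decision tree that extends $\rho$ until a clause is falsified. Every unassigned variable has a value that lowers $D(\rho)$ by at most one.

A *position* is a pair $(\rho,y)$, with $y$ in the cube, satisfying two conditions. On the block of each assigned variable, $y$ is a 0/1 vector whose parity is given by $\rho$. On every other block $B$, called *free*, we have $\Psi(y_B)\ge L$. The second condition puts $y_B$ at $\ell_1$-distance at least one from every 0/1 vector. The *value* of the position is
$$\Gamma D(\rho)-\sum_{B\text{ free}}\big(\kappa b-\Psi(y_B)\big).$$
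If the value is positive, then $\rho$ falsifies no clause. In that case $y\in P(\Phi^{\oplus b})$, since every constraint is either fully assigned and satisfied or has a free block.

For $h>0$ let $Y_h$ be the convex hull of the points $y$ of all positions of value at least $h$. It is compact. We claim that every position $(\rho,y)$ of value at least $h+\tau$ has $y\in K_k(Y_h)$. We use induction on the number of free blocks.

Suppose first that some free block has $\Psi(y_B)<\mu$. Assign its variable so that $D(\rho)$ falls by at most one. By Jeroslow [1975], the convex hull of a parity class consists of the points of the cube at $\ell_1$-distance at least one from all vertices of the other class. So $y_B$ is a convex combination of 0/1 vectors of the chosen parity. Substituting these vectors for $y_B$ gives positions with fewer free blocks. Their value exceeds that of $(\rho,y)$ by at least $-\Gamma+\kappa b-\mu=0$. The claim follows by induction and convexity.

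Suppose now that $\Psi(y_B)\ge\mu$ for all free blocks. Form $N(y)$ in the free coordinates, keeping the others fixed. For $x\in N(y)$ and every free block $B$,
$$\Psi(x_B)\ge\mu-L\sqrt b\,\sqrt{3\tau}=L .$$
Thus $(\rho,x)$ is a position, and its value is at least $h$. Hence $N(y)\subseteq Y_h$. The claim follows from Proposition 6.2 and Remark 2.2.

We have shown that $Y_{h+\tau}\subseteq K_k(Y_h)$ for all $h>0$. The position $(\emptyset,\frac12e)$ has value $\Gamma D(\Phi)$. So $\frac12e$ survives $p$ rounds whenever $p\tau<\Gamma D(\Phi)$, which proves (6.1). □

The simplest case is $\Phi=x\wedge\neg x$ with $b=n$. Then $P(\Phi^{\oplus n})$ is contained in the cropped cube
$$A_n=\{x\in[0,1]^n\mid\|x-a\|_1\ge\tfrac12\text{ for all }a\in\{0,1\}^n\},$$
whose integral hull is also empty. Together with Proposition 2.4 this gives the leading constant of the worst case.

**Corollary 6.4.** *As $k\to\infty$ and $n/\log k\to\infty$, both $\operatorname{rk}_k(A_n)$ and the largest $K_k$-rank of a polytope in $[0,1]^n$ are $(1+o(1))\,n/\log k$.*

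## 7. Conclusions

On the instances of Corollaries 5.3 and 5.4, unlimited computation on $k\le\gamma n/\log n$ freely chosen inequalities saves at most a constant factor over branching on $\log k$ variables. In the regime of Theorem 6.3 it saves asymptotically nothing. This gives a quantitative form to the view of Pokutta [2011] that operators can be limited by the information they use. Our bounds concern rank and proof depth, and they do not give superpolynomial lower bounds on proof length.

Two cases remain open. The first is $d\in\{3,4\}$, and more generally boundary expansion at most two. A parity condition on two variables has a lower-dimensional convex hull, so Observation 3.2 fails for such blocks.

The second is the range of $k$ between $n/\log n$ and $n$. Our proof spends $O(\log k)$ indices on each of the $k$ inequalities when it forms $T'$. We expect that the rank remains $\Theta(n/\log k)$ until $k$ is a small constant multiple of $n$, but we have not proved this.
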